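# Randomized Coding in Almost Linear Time with Logarithmic Pointwise Redundancy for Finite-State Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite alphabet, a number $j$ of hidden states, and $\delta>0$ are fixed. A lossless block code is constructed whose encoder and decoder share random bits and run in time $O(n^{1+\delta})$. For each individual string of length $n$, with probability at least $1-1/n$ over the shared bits, the codeword is at most $O(\log n)$ bits longer than the ideal codeword of the best $j$-state source for that string. Nothing is assumed about the origin of the string. The implied constants depend on the alphabet, $j$, and $\delta$, and are very large. Earlier codes with logarithmic pointwise redundancy have running times whose exponent grows with $j$. It is also shown, under the exponential time hypothesis, that no single exponent suffices for approximating the maximum likelihood functions of all constrained finite-state model classes on all strings.

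**Index Terms**—Finite-state sources, hidden Markov models, maximum likelihood codes, individual sequences, computational complexity.

## I. INTRODUCTION

Suppose that a string $x$ of $n$ symbols is to be compressed, and that the standard of comparison is a class $M$ of sources driven by a hidden chain with $j$ states. Let $\tau_M(x)$ be the largest probability that a member of $M$ assigns to $x$. Shtarkov's maximum likelihood code [18] spends $-\log\tau_M(x)+O(\log n)$ bits on every $x$. Kieffer [14] based strongly consistent identification and order estimation on this code. He observed that $\tau_M$ may be hard to compute, and asked for an efficient approximation.

Two computational problems arise. The coding problem is to match the performance of the maximum likelihood code quickly. The evaluation problem is to approximate $\tau_M(x)$ quickly. We study both for individual strings and find that they have opposite answers.

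### A. Coding Problems

When the state is determined by the past symbols, linear-time codes with logarithmic pointwise redundancy are known [20], [22]. When the state is hidden, the known codes are either fast or accurate. The Lempel–Ziv code and grammar-based codes are fast, but their pointwise redundancy bounds are of order $n/\log n$, up to factors $\log\log n$ [15], [17]. Logarithmic redundancy is obtained by searching a fine parameter grid, or by the dynamic program of Han, Jiang, and Wu [12]. The latter takes time $n^{O(j^2+j|A|)}$ for hidden Markov models on an alphabet $A$, and is the closest earlier result. Fast learning methods such as [13] assume that the data come from a nondegenerate member of the class.

Theorem 1 gives logarithmic pointwise redundancy in time $O(n^{1+\delta})$, for each fixed $j$ and $\delta$, by a block code that uses shared randomness. The code also competes with sources whose parameters change abruptly, at $O(\log n)$ bits per change. For that problem with simpler base classes, see [11], [21].

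### B. Evaluation Problems

Abe and Warmuth [1] showed that maximum likelihood training is hard when the alphabet is part of the input. Theorem 2 concerns fixed constrained classes, and shows that the exponent of the running time must grow with the class, unless the exponential time hypothesis fails.

Our encoder therefore does not always find a best source. It examines the string at increasing time scales and keeps a short list of parameter regions. We prove that whenever this procedure loses the best source, some part of the string can be compressed so much better than that source compresses it that the saving pays for a fresh start.

Section II states the results. Section III proves the covering bound that keeps the list short. Section IV constructs the regions and their codes. Section V proves the two theorems.

## II. STATEMENT OF PRINCIPAL RESULTS

### A. Notation

Logarithms are to base two. We fix a finite alphabet $A$ and the state set $I_j=\{1,\dots,j\}$, and put $d=j^2|A|$. Distances between measures are $\ell^1$ distances. For a matrix $F$, $|F|$ is the sum of the absolute values of its entries. For $S\subset I_j$, $1_S$ is the diagonal projection onto $S$.

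### B. Finite-State Model Classes

Let $\Delta\subset\mathbb R^d$ be the set of all transition functions $p$. Here $p(v,a|u)$ is the probability of moving from $u$ to $v$ while emitting $a$. Write $p(a)$ for the matrix with entries $p(a)_{uv}=p(v,a|u)$, and $p(w)=p(w_1)\cdots p(w_t)$ for $w\in A^t$. Put
$$P_{p,u}(w)=\sum_v p(w)_{uv},\qquad \tau(w)=\max_{p\in\Delta,\ u\in I_j}P_{p,u}(w).$$
The empty word has $\tau=1$, and
$$\tau(ww')\le\tau(w)\tau(w').\tag{2.1}$$

A constrained finite-state model class $M$ is obtained by confining $p$ to a closed set $C\subset\Delta$. In the convention of [14] the first symbol and state have an arbitrary law, so that
$$\tau_M(x_1\cdots x_n)=\max_{p\in C,\ u}P_{p,u}(x_2\cdots x_n).$$

### C. Kernels

A *kernel* of length $t$ assigns a $j\times j$ matrix $F(w)$ to each $w\in A^t$. We also regard it as a function of the *triple* $(u,w,v)$. Kernels are multiplied by $(FG)(ww')=F(w)G(w')$, and the norm
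$$\|F\|=\max_u\sum_{w,v}|F(w)_{uv}|$$
is submultiplicative. The kernel $w\mapsto p(w)$ on $A^t$ is denoted $p^t$. It has norm one, whence
$$\|p^{s+t}-q^{s+t}\|\le\|p^s-q^s\|+\|p^t-q^t\|.\tag{2.2}$$

### D. Fast Coding

A *randomized code* consists of an encoder and a decoder that are given the string length and a common *seed* of fair random bits. For every seed, it must be a lossless prefix code on the strings of each length. Time is measured on a random access machine with words of logarithmic size.

**Theorem 1:** Fix $A$, $j$, and $\delta>0$. There are a constant $c$ and a randomized code $\phi$ whose encoder and decoder always run in time $O(n^{1+\delta})$, with the following property. For each $n\ge2$ and each $x\in A^n$, with probability at least $1-1/n$ over the seed,
$$\operatorname{len}\phi(x)\le\sum_{i=1}^s\bigl(-\log\tau(w_i)+c\log n\bigr)\tag{2.3}$$
for every factorization $x=w_1\cdots w_s$.

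**Discussion:** Taking $w_1=x_1$ and $s=2$ gives
$$\operatorname{len}\phi(x)\le-\log\tau_M(x)+2c\log n$$
for every constrained class $M$ with $j$ states. The order $\log n$ is optimal already for $j=1$ [18]. The code is not sequential, and the string must be chosen independently of the seed. We make no claim of practicality, or of an optimal constant $c$.

### E. Hardness of Evaluation

**Theorem 2:** For each $k\ge2$ there is a constrained finite-state model class $M_k$, with $O(k^2)$ states and letters, having the following property. If $\log\tau_{M_k}(x)$ can be approximated within $n^{1/6}$ for all strings of length $n$ in time $O(n^c)$, $c\ge1$, then $k$-cliques in $N$-vertex graphs can be detected in time $O(N^{6c})$.

**Discussion:** Under the exponential time hypothesis, the exponent needed to detect $k$-cliques is unbounded in $k$ [6]. Hence no $c$ serves all classes. This is a worst-case statement, and does not preclude the almost sure approximation requested in [14].

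### F. Conventions for the Proofs

We fix an integer $L\ge2$, to be chosen last. We let $K$ be a sufficiently large power of two, and put $n=K^L$. Implied constants may depend on $A$, $j$, and $L$. **Exponents written $K^{O(1)}$ depend only on $A$ and $j$.** Numerical precision is treated at the end of the Appendix.

## III. COVERING NUMBERS OF MATCHED PARAMETER SETS

Many transition functions can produce nearly the same output law. We show that they nevertheless produce few essentially different kernels, even when all lengths are considered together.

### A. Matching

A *sliding law* of $p$ at scale $T$ is the law of $(X_{t+1},\dots,X_{t+T})$, where the initial state has any distribution and $t$ is uniform on $\{0,\dots,T-1\}$. A *hull* at scale $T$ is the convex hull of $j$ distributions on $A^T$. We call $p$ *$\beta$-matched* to a hull if all its sliding laws at that scale lie within $\beta$ of the hull.

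**Proposition 1:** There is $\beta>0$ such that the following holds for each fixed $a$ and all large $K$. Let $\ell\le L$ and $Z\subset\Delta$. Suppose that for all but $a$ indices $i\in\{0,\dots,\ell-1\}$, each power of two $T\in[K^i,K^{i+1})$ has a hull to which every member of $Z$ is $\beta$-matched. Then $Z$ is a union of at most $K^{(2a+29)d}$ sets, in each of which
$$\|p^t-q^t\|\le K^{-22},\qquad t\le K^\ell.$$

The essential point is that the exponent does not depend on $L$. The proof takes three lemmas.

### B. Charts

The first lemma adapts Yomdin's argument on volume growth [23], [10]. Let $\kappa\ge d$ be a power of two, and let $T$ be a power of $\kappa$. A *chart at scale $T$* is a $C^L$ map $\chi:(0,1)^d\to\Delta$ such that:

- all partial derivatives of $z\mapsto\chi(z)^T$ of orders $1,\dots,L$ have norm at most $1/\kappa$;
- for each power $T'\le T$ of $\kappa$, the map $z\mapsto\chi(z)^{T'}$ is 1-Lipschitz for the maximum norm on the cube.

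By Fact 1 of the Appendix and subdivision, $\Delta$ is covered by finitely many charts at scale one.

**Lemma 1:** For $\kappa$ sufficiently large, the following hold for every chart $\chi$ at scale $T$.

a) Its image is covered by $\kappa^{2d}$ charts at scale $\kappa T$.

b) A subset $Z$ of its image on which $p^{\kappa T}$ has diameter at most $1/\kappa$ is covered by $\kappa^{2d/L}$ charts at scale $\kappa T$.

**Proof:** Constants in this proof do not depend on $\kappa$. Put $G(z)=(\chi(z)^T)^\kappa$. In Leibniz's formula, a partition of the differentiations into $g$ groups contributes at most $\kappa^g\kappa^{-g}=1$. Thus the derivatives of $G$ up to order $L$ are bounded by $L^L$. Covering the cube by open subcubes of side $1/(\kappa L^L)$ and rescaling gives $O(\kappa^d)$ charts. This proves a).

For b), use $O(\kappa^{d/L})$ subcubes of side $\kappa^{-1/L}$, and rescale each. The derivatives of order $L$ become $O(1/\kappa)$. If $P$ is the Taylor polynomial of degree $L-1$, then $G-P$ and its derivatives up to order $L$ are $O(1/\kappa)$.

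Choose a point $z_0$ that is mapped into $Z$, if there is one. The values of $P-P(z_0)$ span a space of dimension at most $L^d$. Let $y(z)$ be their coordinate vector in an Auerbach basis of that space. For a constant $C'$, every point mapped into $Z$ satisfies $\|y(z)\|_\infty\le C'/\kappa$. Apply Fact 1 to
$$\{(z,\ \kappa y(z)/C'):\ z\in(0,1)^d,\ \|y(z)\|_\infty\le C'/\kappa\}.$$
We obtain $O(1)$ maps $\psi$ into the cube that cover these points. Their derivatives are bounded by one, and those of $P\circ\psi$ are $O(1/\kappa)$. By the chain rule, the derivatives of $G\circ\psi$ are also $O(1/\kappa)$.

A further subdivision by a constant factor reduces this bound to $1/\kappa$ and makes $\psi$ 1-Lipschitz. We have used $O(\kappa^{d/L})$ charts. ∎

Fix such a $\kappa$.

### C. Stable Scales

Let $m\ge4$ and $\beta>0$. Let $P=\sum_ap(a)$ be the state transition matrix of $p$. A scale $T$ is *stable* for $p$ if there is a stationary $j$-state source $(U_t,X_t)_{t\in\mathbb Z}$, with transition function $\tilde p$ and state distribution $\rho$, satisfying:

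S.1) $\|\tilde p-p\|\le\beta/(mT)$.

S.2) $P^T(u,v)\le2^{j+3}j^2(\rho(v)+\beta)$ for all $u,v$.

S.3) Each of the functions
$$f(s,t)=H(U_0\mid X_{(-s,t]}),\qquad g(s,t)=I(U_0;U_t\mid X_{(-s,t]})$$
varies by at most $\beta$ over $s,t\in[T,4mT]$.

**Lemma 2:** For each $p$, the number of unstable scales $m^i\le n$ is bounded in terms of $j$, $m$, and $\beta$ alone.

**Proof:** For $0<z\le1$, modify $p$ so that at each step, with probability $z$, it emits a fixed letter and moves to a uniform state. The stationary state distribution is
$$\rho_z(v)=\frac zj\sum_u\sum_{t\ge0}(1-z)^tP^t(u,v).$$
This is a rational function of $z$ of degree at most $j$ with values in $[0,1]$, so its total variation is at most $j$. Hence the indices $i$ split into at most $j^2/\beta+1$ runs, on each of which every coordinate of $\rho_{m^{-i}}$ varies by at most $\beta$. Throughout a run, use the modified source belonging to its last index. Then S.1) fails for boundedly many indices of the run.

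The Cayley–Hamilton theorem for $P^a$ gives, entrywise,
$$P^T\le\sum_{i=1}^j\binom jiP^{T-ia},\qquad1\le a\le T/j.$$
Averaging over $a$ gives, for $T\ge\max(j,2)$,
$$P^T(u,v)\le\frac{2^{j+1}j}{T}\sum_{t<T}P^t(u,v)\le2^{j+3}j^2\rho_{1/T}(v).$$
This proves S.2).

Both $f$ and $g$ take values in $[0,\log j]$ and are nonincreasing in each argument. For $f$ this is clear. For $g$, data processing gives
$$g(s,t+1)\le I(U_0;U_{t+1},X_{t+1}\mid X_{(-s,t]})\le g(s,t),$$
and the independence of past and future given $U_0$ gives
$$g(s+1,t)\le I(U_0,X_{-s};U_t\mid X_{(-s,t]})=g(s,t).$$
So S.3) fails only if $f+g$ drops by more than $\beta$ between $(T,T)$ and $(m^2T,m^2T)$. This happens boundedly often in each run. ∎

### D. Rigidity at a Stable Scale

**Lemma 3:** There are a power $m\ge4$ of $\kappa$ and a number $\beta>0$ with the following property. Given a chart at scale $T$ and a hull at scale $4mT$, consider those $p$ in the image of the chart that are $\beta$-matched to the hull and for which $T$ is stable. They can be divided into at most $m^{2d/L}$ classes, in each of which
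$$\|p^{iT}-q^{iT}\|\le1/\kappa,\qquad1\le i\le m.$$

**Proof:** We choose a small $\alpha$, then a large $m$, and then $\beta$ much smaller than $\omega=\alpha^2/m$. Implied constants do not depend on these choices. For each $p$, fix a stationary source as in the definition of stability. Put
$$Y_i=U_{iT},\qquad W=X_{(-T,(4m-1)T]},\qquad W_i=X_{((i-1)T,(i+2)T]}.$$

*Step 1: Consequences of stability.* The function $e(s,t)=H(U_0\mid U_t,X_{(-s,t]})$ equals $f-g$, so it varies by at most $2\beta$ on the square in S.3). By the Markov property, for $0\le i<m$,
$$I(Y_i,Y_{i+1};W\mid W_i)=I(Y_{i+1};W\mid W_i)+e(T,T)-e((i+1)T,T)\le3\beta.$$
Similarly, for $0\le i<i'<k\le m$,
$$I(Y_i;Y_{i'}\mid Y_k,W)=e((i+1)T,(k-i)T)-e((i+1)T,(i'-i)T)\le2\beta.$$

Let $\pi$ be the conditional law of $(Y_0,\dots,Y_m)$ given $W$. It is a Markov chain. By the inequalities of Pinsker and Markov, for small $\beta$ the following hold outside a set of $W$ of probability $\omega$.

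R.1) The law of each $(Y_i,Y_{i+1})$ under $\pi$ is within $\omega$ of its conditional law given $W_i$.

R.2) For all $i<i'<k$,
$$\sum\bigl|\pi(y_i,y_{i'},y_k)-\pi(y_i|y_k)\,\pi(y_{i'},y_k)\bigr|\le\omega.$$

Property R.2) is an approximate form of double Markovity [7].

*Step 2: The classes.* We subdivide three times.

First, cut the domain of the chart into cubes of side $\min(\alpha,\omega^{1/L})$. On each, $p^T$ varies by $O(\alpha)$. By Taylor's theorem it also lies within $O(\omega)$ of a linear space of dimension at most $L^d$. The law $\Gamma_p$ of $(W_0,Y_0,Y_1)$ is linear in $\rho$ and trilinear in $\tilde p^T$. Thus $\Gamma_p$ lies within $O(\omega)$ of a fixed space of dimension at most $b=jL^{3d}$.

Second, by matching and S.1), the law of $W$ is within $O(\beta)$ of a mixture of the $j$ generators of the hull. Replace mixture weights below $\omega$ by zero, and round the others down to powers of $1+\alpha$. Classify $p$ by the resulting measure $\nu$. There are $O(\alpha^{-1}\log(1/\omega))^j$ possibilities. The law of $W$ is then within $O(\omega)$ of a measure lying between $\nu$ and $(1+\alpha)\nu$. The same holds for $W_0$ and the corresponding marginal $\nu_0$.

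Third, put $\varphi_p(w,y,y')=\min\{\Gamma_p(w,y,y')/\nu_0(w),\,2\}$, with value zero where $\nu_0$ vanishes. Then $\varphi_p\nu_0$ is within $O(\omega)$ of $\Gamma_p$. Apply Lemma A.1 to the approximants in the space of dimension at most $b$. It gives fixed $p_1,\dots,p_b$ with
$$\varphi_p=\sum_i\lambda_i(p)\varphi_{p_i}+\xi_p,\qquad|\lambda_i(p)|\le2,\qquad\|\xi_p\nu_0\|_1=O(\omega).$$
Classify $p$ by the values of the $\lambda_i(p)$ to accuracy $\alpha$.

For fixed $\alpha$, the number of classes is at most a constant times $m^{d/L}(\log m)^j$. This is at most $m^{2d/L}$ for large $m$.

*Step 3: Comparison within a class.* Let $p,q$ share a class, with posterior chains $\pi,\pi'$. We have $|\varphi_p-\varphi_q|\le O(\alpha)+|\xi_p|+|\xi_q|$. By Markov's inequality, outside a set of $w$ of probability $O(\omega/\alpha)$, the arrays $\Gamma_p(w,\cdot)/\nu_0(w)$ and $\Gamma_q(w,\cdot)/\nu_0(w)$ differ by $O(\alpha)$ and have total mass $1+O(\alpha)$. There the two conditional laws of $(Y_0,Y_1)$ given $W_0=w$ differ by $O(\alpha)$.

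By stationarity this applies to all $m$ windows $W_i$. Also, the two laws of $W$ differ by $O(\alpha)$. So outside a set of $W$ of probability $O(\alpha)$, both chains satisfy R.1) and R.2), and their laws of each pair $(Y_i,Y_{i+1})$ differ by $O(\alpha)$. Fix such a $W$.

Let $1\le k\le m$, and let $v_k$ satisfy $\pi(Y_k=v_k)\ge\sqrt\alpha$. For $1\le i<k$, let $v_i$ be a most likely value of $Y_i$ under $\pi$ given $Y_k=v_k$. By R.2),
$$\pi(Y_i=v_i,\ Y_{i+1}=v_{i+1})\ge\sqrt\alpha/j^2-\omega.$$
For small $\alpha$, these pairs therefore have probability at least $\sqrt\alpha/(2j^2)$ under both chains.

Apply R.2) to the indices $0,i,i+1$ and use the Markov property. In each chain, the laws of $Y_0$ given $Y_i=v_i$ and given $Y_{i+1}=v_{i+1}$ differ by $O(\omega/\sqrt\alpha)$. Summing over $i$, the laws of $Y_0$ given $Y_k=v_k$ and given $Y_1=v_1$ differ by $O(\alpha^{3/2})$. The laws of $Y_0$ given $Y_1=v_1$ under $\pi$ and $\pi'$ differ by $O(\sqrt\alpha)$.

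The remaining values of $Y_k$ have total mass $O(\sqrt\alpha)$. Hence the two laws of $(Y_0,Y_k)$ differ by $O(\sqrt\alpha)$.

*Step 4: Conclusion.* Averaging over $W$, the two laws of $(Y_0,X_{(0,kT]},Y_k)$ differ by $O(\sqrt\alpha)$. Let $D_v$ be the $\ell^1$ norm of row $v$ of $p^{kT}-q^{kT}$. By S.1), $\sum_v\rho(v)D_v=O(\sqrt\alpha)$. By S.2),
$$\|p^{(k+1)T}-q^{(k+1)T}\|\le\|p^T-q^T\|+\max_u\sum_vP^T(u,v)D_v=O(\sqrt\alpha).$$
For small $\alpha$ this is at most $1/\kappa$, and so is $\|p^T-q^T\|$. ∎

**Proof of Proposition 1:** Take $m,\beta$ from Lemma 3. Classify the members of $Z$ by their sets of unstable scales. By Lemma 2 there are at most $K$ classes. Cover each class by charts at the scales $1,m,m^2,\dots$, until $K^\ell$ is reached.

Suppose $T$ is stable and a hull is available at scale $4mT$. Then Lemma 3 and repeated use of Lemma 1b) replace each chart at scale $T$ by at most $m^{4d/L}$ charts at scale $mT$. These steps together cost a factor $O(n^{4d/L})=O(K^{4d})$.

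There are at most $a\log K/\log m+O(1)$ other steps. By Lemma 1a) each costs $m^{2d}$, for a total factor $O(K^{2ad})$.

Finally, cut each chart domain into cubes of side $K^{-23}$. Any $t\le K^\ell$ is a sum of at most $K$ powers of $\kappa$, so (2.2) and the Lipschitz condition give the required diameter. The number of sets is $O(K^{1+4d+2ad+23d})$. ∎

## IV. CONCEPTS OF CELL AND SCORE

We now build a tree of parameter regions that depends on the seed but not on the data. Each region receives an efficient code that competes with all its members on all words.

Put
$$c_1=44d+5,\quad c_2=c_1+d+2,\quad c_3=2Lc_2,\quad\varepsilon_\ell=n^{(2c_1+3)\ell}K^{-r},$$
where the integer constant $r$ is chosen so that $\varepsilon_L\le n^{-4c_3}$.

### A. The Tree of Cells

Let $\Theta\subset\Delta$ consist of the transition functions with all entries at least $1/(2n)$. For $R\subset I_j$, let $h_p(R)$ be the largest mean time to reach $R$ from a state. In particular $h_p(I_j)=0$ and $h_p(\emptyset)=\infty$. For other $R$ and $p\in\Theta$, we have $1\le h_p(R)\le2n$.

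The cells of level zero, called *roots*, are obtained by partitioning $\Theta$ according to all the values $\lfloor\log_Kh_p(R)\rfloor$. There are $O(1)$ roots.

For a nonempty $V\subset\Theta$ and a degree $D$, apply Lemma A.1 to the vectors of monomials of degree at most $D$. We get *nodes of degree $D$*, say $q_1,\dots,q_b\in V$, and polynomials $\lambda_i$ of degree at most $D$. For every polynomial $\Pi$ of degree at most $D$ and every $p\in V$,
$$\Pi(p)=\sum_i\lambda_i(p)\Pi(q_i),\qquad|\lambda_i(p)|\le2.\tag{4.1}$$
In particular $\sum_i\lambda_i(p)=1$.

Let $V$ be a cell of level $\ell<L$. Take nodes $q_i$ of degree $r^\ell$, and put
$$f_i=q_i^{K^\ell},\qquad\bar f=\sum_if_i,\qquad G_{ik}=\sum_z\frac{f_i(z)f_k(z)}{\bar f(z)},$$
where $z$ runs over triples. Each $G_{ik}$ is a sum of $j$ expectations of $f_i/\bar f\in[0,1]$. Estimate each expectation from $K^{45}$ simulated samples, obtaining $\hat G$.

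The *children* of $V$ are the nonempty preimages in $V$, under $p\mapsto\hat G\lambda(p)$, of the half-open cubes of a grid of side $K^{-22}$. By Fact 2 of the Appendix there are $O(K^{22d})$ children. The tree has $O(n^{22d})$ cells.

Each level has its own portion of the seed, which is reused for all simulations at that level. Call the seed *accurate* if all estimates in the tree, including those of Section IV-C, are correct within $K^{-22}$. By Hoeffding's inequality and a union bound at each level, this fails with probability $e^{-\Omega(K)}$. For the rest of this section the seed is accurate.

### B. The Score of a Cell

Let $V$ have level $\ell\ge1$. A *block* is a word of length $K^{\ell-1}$, and an *$\ell$-word* is a concatenation of between one and $K$ blocks.

Take nodes $p_1,\dots,p_b$ of $V$ of degree $r^{\ell-1}$, and call $p_1$ the *center*. Put $F_i=p_i^{K^{\ell-1}}$ and $\bar F=\sum_iF_i$. Let $E_V$ be the set of triples at which $|F_i-F_1|>K^{-2}F_1$ for some $i$. Define a kernel and the *score* of an $\ell$-word by
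$$\Lambda_V=F_1+K^2\,\mathbf 1_{E_V}\bar F,\qquad\sigma_V(B_1\cdots B_s)=|\Lambda_V(B_1)\cdots\Lambda_V(B_s)|.$$

We also define $Q_V(w)$ for $\ell$-words, recursively. Cut $w$ into runs of blocks. Value a run at $n^{-c_1}\sigma_V$. If $\ell\ge2$, a single block may instead be valued at $Q_U$, where $U$ is the parent of $V$. Then $Q_V(w)$ is the largest product of values obtainable.

**Proposition 2:** Let $V$ have level $\ell\ge1$, let $p,q\in V$, and let $w=B_1\cdots B_s$ be an $\ell$-word.

a) We have $\|p^{K^{\ell-1}}-q^{K^{\ell-1}}\|\le K^{-10}$ and $\sum_{E_V}\bar F=O(K^{-8})$. Moreover, a set on which $p^{K^{\ell-1}}$ has diameter at most $K^{-22}$ meets $O(1)$ children of the parent of $V$.

b) The sum of $Q_V$ over the $\ell$-words of any one length is at most one.

c) For every $S\subset I_j$,
$$\Bigl|\prod_i1_S\,p(B_i)\Bigr|\le2\Bigl|\prod_i1_S\Lambda_V(B_i)\Bigr|+\varepsilon_\ell Q_V(w).\tag{4.2}$$
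In particular, $|p(w)|\le3n^{c_1}Q_V(w)$.

d) There is a matrix polynomial $\Pi_w$ of degree at most $r^\ell$ with $|p(w)-\Pi_w(p)|\le\varepsilon_\ell Q_V(w)$ throughout $V$.

**Proof:** We use induction on $\ell$. If the parent $U$ is a root, then $p^1$ is linear in $p$, and the errors inherited from $U$ below are zero.

a) Use the objects $f_i,\lambda_i,G$ that define the children of $U$. By b) and d) for $U$, and (4.1),
$$\Bigl\|p^{K^{\ell-1}}-\sum_i\lambda_i(p)f_i\Bigr\|=O(K^{-30}),\qquad p\in U.\tag{4.3}$$
For $p,q\in V$, the vector $\zeta=\lambda(p)-\lambda(q)$ satisfies $\|G\zeta\|_\infty=O(K^{-22})$. By Cauchy–Schwarz,
$$\Bigl(\sum_z\Bigl|\sum_i\zeta_if_i(z)\Bigr|\Bigr)^2\le\Bigl(\sum_z\bar f(z)\Bigr)\,\zeta^{\mathsf T}G\zeta=O(K^{-22}).$$
With (4.3), this gives the diameter bound.

On $E_V$ we have $\bar F=O(K^2)\sum_i|F_i-F_1|$, which gives the second bound.

By (4.3), $(G\lambda(p))_i$ is within $O(K^{-30})$ of $\sum_z(f_i/\bar f)(z)\,p^{K^{\ell-1}}(z)$. Hence $\hat G\lambda$ varies by $O(K^{-22})$ on a subset of $U$ of the stated diameter. This gives the last assertion.

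b) By a), the sum of $\sigma_V$ over words of a given length is at most $j\|\Lambda_V\|^K\le2j$. Assume inductively that the corresponding sum for $Q_U$ is $O(n^{-c_1})$. There are at most $K^{t-1}$ cuttings into $t$ runs. So the sum for $Q_V$ is at most $\sum_{t\ge1}K^{t-1}O(n^{-c_1})^t=O(n^{-c_1})$.

c) Now let $\lambda_i$ belong to the nodes $p_i$ of $V$, and put $J_p=\sum_i\lambda_i(p)F_i$. By d) for $U$ and (4.1),
$$|p(B)-J_p(B)|=O(\varepsilon_{\ell-1})\,Q_U(B).$$
By the definition of $E_V$, each entry of $J_p-F_1$ is bounded in absolute value by the corresponding entry of $2bK^{-2}\Lambda_V$. A product of at most $K$ factors $1_SJ_p$ is therefore bounded entrywise by twice the product of the factors $1_S\Lambda_V$.

Write each $p(B_i)$ as $J_p(B_i)$ plus its error, and expand the product. A term with $t\ge1$ errors has at most $t+1$ error-free runs, each of size at most $2\sigma_V$. By the definition of $Q_V$, these terms total at most
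$$\sum_{t\ge1}K^t\,O(\varepsilon_{\ell-1})^t\,(2n^{c_1})^{t+1}Q_V(w)\le n^{2c_1+2}\varepsilon_{\ell-1}Q_V(w).\tag{4.4}$$
This proves (4.2).

d) Expand $\prod_iJ_p(B_i)$ in powers of $J_p-F_1$. Let $\Pi_w$ consist of the terms with at most $r$ such factors. Its degree is at most $r^\ell$. The omitted terms total at most
$$\sum_{t>r}(2b/K)^t\sigma_V(w)\le K^{-r}n^{c_1}Q_V(w).$$
Adding (4.4) proves d). ∎

### C. Signatures

We compare cells in pairs, in the spirit of Scheffé tests [8]. Put $\gamma=1/\lceil\log\log\log n\rceil$. A *probe* of level $\ell\ge3$ consists of an unordered pair $V,V'$ of cells of level $\ell$, possibly equal, and a power of two $T\in[K^{\ell-3},K^{\ell-2})$.

The two centers and the $j$ initial states give $2j$ distributions on $A^T$. The *label* of $w\in A^T$ is the vector of its $2j$ probabilities, normalized to sum one and rounded down to multiples of $\gamma$. Normalized vectors with the same label agree within $\gamma$ in each coordinate. Consequently, passing to labels reduces the distance between any two mixtures of the $2j$ distributions by at most $O(\gamma)$.

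The *histogram* of a block is the empirical distribution of the labels of its first $K^{\ell-1}-T$ windows of length $T$. Its *signature* is obtained by rounding each coordinate down to a multiple of $\gamma$ divided by the number of labels. For large $n$ there are at most $\log n$ signatures.

Estimate, from $K^{45}$ samples, the probability of each signature under the center of $V$ started at $u$. The signature is *rare for $(V,u)$* if the estimate is at most $K^{-8}$.

Let $\Lambda_V^+$ be $\Lambda_V$ doubled at each triple $(u,B,v)$ for which the signature of $B$ is rare for $(V,u)$. The score $\sigma_V^+$ formed from $\Lambda_V^+$ is the *boosted score* of $V$ for this probe.

Call $S\subset I_j$ *persistent* for a cell of level $\ell$ if $h_p(I_j\setminus S)\ge K^{\ell+1}$ on the cell. Call level $\ell$ *regular* for the cell if no $h_p(R)$ lies in $[K^{\ell-4},K^{\ell+12})$. Both notions depend only on $\ell$ and the root. Each root has at most $16\cdot2^j$ irregular levels.

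**Lemma 4:** Fix a probe whose level is regular for $V'$. Suppose that for each set $S$ persistent for $V'$, some signature is both nonrare for $(V',u')$ with some $u'\in S$, and nonrare for $(V,u)$ with some $u$. Then every $p\in V'$ is $O(\gamma)$-matched to the hull of the $j$ distributions on $A^T$ given by the center of $V$.

**Proof:** We begin with a fact about any $j$-state source. Divide the windows of a block into batches of $T$ consecutive starting positions. There are at least $K$ batches. Given the past, the expected histogram of a batch is the label distribution of the sliding law from the current state. Apply Azuma's inequality separately to the even and the odd batches. Except with probability $e^{-\sqrt K}$, the histogram is within $\gamma$ of an average of such label distributions.

A nonrare signature has probability at least $K^{-8}/2$. Hence a signature that is nonrare for $(V,u)$ is within $2\gamma$ of the label distribution of a member of the hull.

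Now work with the center of $V'$. Let $R$ be minimal with $h(R)<K^{\ell-4}$, and note that $h(R)\le T/K$. Write $\nu_v$ for the sliding law from $v$. Delaying all $T$ starting positions until $R$ is reached shows that every sliding law is within $2/K$ of a mixture of the $\nu_v$, $v\in R$.

Fix $v\in R$ and put $R'=R\setminus\{v\}$. By regularity and minimality, $h(R')\ge K^{\ell+12}$. Let $S$ be the set of states from which $R'$ is reached within $K^{\ell-1}$ steps with probability at most $K^{-9}$. By Lemma A.2 and the strong Markov property, the chain started at $v$ is outside $S$ at some time up to $K^{\ell+2}$ with probability at most
$$K^9\,\frac{K^{\ell+2}+K^{\ell-1}+h(R)}{K^{\ell+12}}\le\frac12.$$
So $S$ is persistent.

Modify the chain by redirecting every transition into $R'$ to $v$. From any state outside $R'$, the modified chain reaches $v$ in mean time at most $h(R)$. By delaying as before and using Lemma A.2, its sliding laws from such states are within $O(1/K)$ of $\nu_v$.

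From $u'\in S$, the original and modified chains agree throughout a block except with probability $K^{-9}$. The first paragraph therefore shows that a signature nonrare for $(V',u')$ is within $O(\gamma)$ of the label distribution of $\nu_v$.

By the hypothesis, the label distribution of $\nu_v$ is within $O(\gamma)$ of that of a member of the hull. Both laws are mixtures of the $2j$ distributions of the probe. So $\nu_v$ itself is within $O(\gamma)$ of the hull. This proves the lemma for the center. Proposition 2a), applied to the ancestors of $V'$, and (2.2) extend it to all of $V'$. ∎

### D. Coding to a Score

A score exceeds a likelihood by placing extra weight on a set of small mass. Random binning [19] converts that weight into saved bits. Compare [9] on the compression of sparse recognizable sets.

**Proposition 3:** Let $\sigma$ be a score or boosted score of level $\ell$, and let $w$ be an $\ell$-word. Using a separate portion of the seed, $w$ can be given a self-delimiting description of length at most
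$$-\log\sigma(w)+c_1\log n,$$
except with probability $K2^{-K}$. Encoding and decoding take time $K^{O(1)}$ per symbol of $w$.

**Proof:** Let $E$ consist of $E_V$ and, for a boosted score, the doubled triples. By Proposition 2a) and the bound on the number of signatures, $\sum_E\bar F\le K^{-7}$. The kernel defining $\sigma$ is at most $F_1+3K^2\,\mathbf 1_E\sum_iF_i$.

Expand the product of these upper bounds over the blocks of $w$. A term specifies some number $f$ of *marked* blocks, a node for each, and the states at the ends of $w$ and of the marked blocks. The marked triples lie in $E$. The value of the term is $(3K^2)^f\Omega$, where $\Omega$ is a product of at most $2f+1$ entries $p_i(\text{piece})_{uv}$.

There are at most $j^2(Kj^2b)^f$ terms with $f$ marks. So some term has
$$-\log\Omega\le-\log\sigma(w)+3f\log K+O(f+1),$$
and dynamic programming finds one.

Encode each piece, together with its terminal state, by arithmetic coding given its node and initial state. Each codeword has length within $O(1)$ of minus the logarithm of its entry. For a given node and initial state, the codewords of triples in $E$ thus have Kraft sum $O(K^{-7})$. In particular, each has more than $g=6\log K$ bits. Concatenate the codewords.

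The seed supplies independent random strings $Z_{i,e,a}$ of length $O(n\log n)$, for $i,e\le K$ and $a\in\{0,1\}^g$. They are truncated as needed. For $i=f,\dots,1$, write the current suffix beginning at the $i$th marked codeword as $(a,y)$, where $a$ has $g$ bits. Replace this suffix by $y\oplus Z_{i,e,a}$. The index $e$ is chosen so that, for every $a'\ne a$, the string
$$(a',\ y\oplus Z_{i,e,a}\oplus Z_{i,e,a'})$$
does not begin with the codeword of a triple in $E$.

The suffix $(a,y)$ is independent of the random strings with first index $i$. For fixed $e$, the displayed string is therefore uniform among strings of its length that begin with $a'$. The expected number of offending $a'$ is at most $2^g\,O(K^{-7})\le1/2$. Hence all $K$ choices of $e$ fail with probability at most $2^{-K}$.

The decoder works from left to right. At each mark it tries the $K^6$ values of $a$, and exactly one yields a triple in $E$.

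The position, node, states, and index $e$ of a mark cost $2\log K+O(1)$ bits. Each mark thus costs $5\log K+O(1)$ bits in all, and saves $6\log K$. A header names the cells, the probe scale, the numbers of blocks and marks, and the length of the binary string. The header and the remaining constant overhead take at most $c_1\log n$ bits.

The decoder rebuilds only the named cells and their ancestors. This takes time $K^{O(1)}K^\ell$, while $w$ has at least $K^{\ell-1}$ symbols. ∎

## V. PROOFS OF PRINCIPAL RESULTS

### A. Selection of Cells

Given $x$, let $K$ be the least power of two for which $n=K^L$ is at least the length of $x$. We identify an interval of positions with the word it carries.

An interval of length $K^\ell$ is *aligned* if it ends at a multiple of $K^\ell$. An *$\ell$-interval* is a union of consecutive aligned intervals of length $K^{\ell-1}$ inside one aligned interval of length $K^\ell$. Call these intervals, for $1\le\ell\le L$, *basic*. Every interval is a disjoint union of at most $2L$ basic intervals. The basic intervals have total length at most $LK^2n$.

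For each $k$-interval $y$ in $x$, the encoder makes a separate *search*, which selects *active* cells of levels $0,\dots,k$. All roots are active. The children of an active cell of level $\ell<k$ are active if that cell *passes*. At levels below three, every cell passes.

For a probe of level $\ell\ge3$, call a signature *frequent* if, in some aligned interval of length $K^\ell$ inside $y$, at least $\sqrt K$ of the $K$ blocks have that signature. An active cell $V$ passes if the following hold for every probe pairing it with an active cell.

T.1) Each frequent signature is nonrare for $(V,u)$ with some $u$.

T.2) For each set $S$ persistent for $V$, some frequent signature is nonrare for $(V,u)$ with some $u\in S$.

**Lemma 5:** With an accurate seed, every search has $K^{O(1)}$ active cells.

**Proof:** At each tested level at which some cell passes, fix one passing cell $V$. Let $V'$ also pass at that level, and suppose the level is regular for $V'$. Then T.2) for $V'$ and T.1) for $V$ give the hypothesis of Lemma 4.

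Since $\gamma\to0$, the union of the active cells of level $\ell$ descending from one root satisfies the hypothesis of Proposition 1, with $a=16\cdot2^j+3$. By Proposition 2a), each set of the resulting cover meets $O(1)$ cells of level $\ell$. ∎

A score or boosted score of level $\ell$ is *available* on an $\ell$-interval $I$ if its cells are active in one search on some $y\supset I$. For any interval $I$, define
$$Q(I)=\max\prod_in^{-c_1}\sigma_i(I_i).$$
The maximum is over partitions of $I$ into basic intervals $I_i$, and over scores $\sigma_i$ available on them. Put $Q(\emptyset)=1$.

Then $Q>0$, and $Q(II')\ge Q(I)Q(I')$ for adjacent intervals. If $V$ has level $\ell$ and is active in a search containing the $\ell$-interval $I$, then $Q_V(I)\le Q(I)$.

**Lemma 6:** Let the seed be accurate and let $y$ be a basic interval. Suppose that $\tau(y)\ge n^{-c_3}Q(y)$, and that $\tau(I)\le n^{c_3}Q(I)$ for all proper subintervals $I$ of $y$. Then $\tau(y)\le n^{c_2}Q(y)$.

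**Proof:** Let $y$ be a $k$-interval. Take $p^\circ$ and the family of paths given by Lemma A.3. We show by induction that all cells of level at most $k$ containing $p^\circ$ are active in the search on $y$. Proposition 2c) then gives
$$\tau(y)\le n^{d+1}|p^\circ(y)|\le n^{c_2}Q(y).$$

Let $V\ni p^\circ$ be active at level $\ell$, where $3\le\ell<k$. Fix a probe pairing $V$ with an active cell, and a persistent set $S$.

If $S\ne I_j$, each path of the family stays in $S$ for at least $K^{\ell+1}/(8j^4)>2K^\ell$ consecutive times. So for some aligned interval $I=B_1\cdots B_K$ of length $K^\ell$, the paths staying in $S$ throughout $I$ have weight at least $n^{-d-2}\tau(y)$. If $S=I_j$, this holds for every such $I\subset y$.

Write $y=y'Iy''$ and $Z=|\prod_i1_S\,p^\circ(B_i)|$. Then
$$n^{-d-2}\tau(y)\le\tau(y')\,Z\,\tau(y'').$$
The hypotheses and the supermultiplicativity of $Q$ give
$$Z\ge n^{-d-2-3c_3}Q(I).\tag{5.1}$$

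Suppose that at least $\sqrt K$ blocks of $I$ have a signature that is rare for $(V,u)$ for every $u\in S$. On those blocks, $1_S\Lambda_V^+=2\cdot1_S\Lambda_V$. The boosted score is available on $I$, so (4.2) gives
$$Z\le2^{1-\sqrt K}\sigma_V^+(I)+\varepsilon_\ell Q(I)\le\bigl(2^{1-\sqrt K}n^{c_1}+n^{-4c_3}\bigr)Q(I).$$
This contradicts (5.1).

Thus every signature occurring at least $\sqrt K$ times in $I$ is nonrare for $(V,u)$ with some $u\in S$. Taking $S=I_j$ and all $I$ proves T.1). Some signature occurs at least $K/\log n\ge\sqrt K$ times in $I$, which proves T.2). So $V$ passes. ∎

### B. Proof of Theorem 1

Assume the seed is accurate. We claim that
$$\tau(I)\le n^{c_3}Q(I)\qquad\text{for every interval }I.\tag{5.2}$$
Otherwise let $I^*$ be a shortest counterexample. Write $I^*=y'yy''$ with $y$ nonempty. By (2.1) and minimality,
$$n^{c_3}Q(y')Q(y)Q(y'')<\tau(I^*)\le n^{2c_3}Q(y')\,\tau(y)\,Q(y'').$$
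So $\tau(y)>n^{-c_3}Q(y)$, and every basic subinterval of $I^*$ satisfies the hypotheses of Lemma 6. Splitting $I^*$ into at most $2L$ basic intervals gives
$$\tau(I^*)\le n^{2Lc_2}Q(I^*)=n^{c_3}Q(I^*).$$
This contradiction proves (5.2).

The encoder performs all the searches and finds a partition attaining $Q(x)$ by a shortest path computation. It sends each piece by Proposition 3. The partition does not depend on the binning portion of the seed. So the total failure probability is at most $e^{-\Omega(K)}+nK2^{-K}\le1/n$.

On success the length is at most $-\log Q(x)+O(1)$. By (5.2),
$$Q(x)\ge\prod_iQ(w_i)\ge\prod_in^{-c_3}\tau(w_i),$$
which gives (2.3).

By Lemma 5, a search on $y$ takes time $K^{O(1)}$ per symbol of $y$. This includes the simulations, the signatures, and the evaluation of all scores that the search makes available. The total time is therefore $O(nK^{c'})$, where $c'$ depends only on $A$ and $j$. Choose $L\ge c'/\delta$.

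The encoder runs under this time limit and checks its output by decoding it. On any failure it sends $x$ verbatim, and one initial bit tells the decoder which case occurred. The code is thus lossless and fast for every seed. Short strings are sent verbatim, and $c$ is enlarged accordingly. ∎

### C. Proof of Theorem 2

The letters are $0,1,0',1',\mathsf b,\mathsf c,\#$, and one header for each pair $i<i'\le k$. The parameters are $q_1,\dots,q_k\in[0,1]$.

From a home state, the source emits a uniform header $(i,i')$. It then moves with equal probabilities to a null state or to a state named $(i,i')$. There it emits independent letters according to the following table, until $\#$ returns it home.

| State | $0$ | $1$ | $0'$ | $1'$ | $\mathsf b$ | $\mathsf c$ | $\#$ |
|---|---|---|---|---|---|---|---|
| null | $1/8$ | $1/8$ | $1/8$ | $1/8$ | $1/4$ | $0$ | $1/4$ |
| $(i,i')$ | $(1-q_i)/4$ | $q_i/4$ | $(1-q_{i'})/4$ | $q_{i'}/4$ | $1/8$ | $1/8$ | $1/4$ |

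Given a graph, name its vertices by the numbers $t/(4N)$, $1\le t\le N$. Put $D=128N^3$. After a dummy first letter, write one segment for each pair $i<i'$ and each ordered edge $(a,a')$. The segment consists of:

- the header $(i,i')$;
- $D$ unprimed digits, with a fraction $a$ of ones;
- $D$ primed digits, with a fraction $a'$ of ones;
- $z$ letters $\mathsf b$, followed by $\#$.

The likelihood ratio of state $(i,i')$ to the null state on this segment is
$$2^{D(2-H_2(a)-H_2(a'))-z}\cdot2^{-D(\mathrm{kl}(a\|q_i)+\mathrm{kl}(a'\|q_{i'}))},$$
where $H_2$ and $\mathrm{kl}$ are binary entropy and divergence. Since $a,a'\le1/4$, we can choose $0\le z\le2D$ so that the first factor lies in $[2^N,2^{N+2}]$. The string has length $O(k^2N^5)$. Its likelihood is an explicit constant times $\prod(1+\text{ratio})$.

Say that $q_i$ selects $a$ if $|q_i-a|<1/(8N)$. Each $q_i$ selects at most one vertex. Unless $q_i$ selects $a$ and $q_{i'}$ selects $a'$, Pinsker's inequality bounds the second factor by $2^{-4N}$. For large $N$, all such segments together contribute a factor of at most two.

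If there is a $k$-clique, the maximal product is at least $2^{N\binom k2}$. If there is none, it is at most $2\cdot2^{(N+3)(\binom k2-1)}$. The logarithms differ by $N-O(k^2)$, while the permitted error is $O(N^{5/6})$ for fixed $k$. The approximation therefore decides whether there is a clique. ∎

## APPENDIX

We use two published results.

**Fact 1 (Yomdin–Gromov [10], [23]; proofs in [5], [16]):** A semialgebraic subset of $[-1,1]^N$ of dimension at most $d$ is the union of the images of finitely many $C^L$ maps on $(0,1)^d$ whose partial derivatives up to order $L$ are bounded by one. The number of maps is bounded in terms of $N$, $L$, and the number and degrees of the defining polynomials.

**Fact 2 ([4, ch. 7]):** A family of $s$ real polynomials of degree at most $D$ in $d$ variables realizes $O(s^d)$ sign patterns in $\{-,0,+\}^s$. The constant depends only on $D$ and $d$.

The next lemma is the barycentric spanner construction [3].

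**Lemma A.1:** A bounded set spanning a space of dimension $b$ contains $b$ points, of which each of its members is a linear combination with coefficients in $[-2,2]$.

**Proof:** Choose $b$ points whose absolute determinant is at least half the supremum, and apply Cramer's rule. ∎

**Lemma A.2:** Let $p\in\Theta$, $v\in R$, and $R'=R\setminus\{v\}$. The probability $q$ of reaching $R'$ from $v$ within $t$ steps is at most $(t+h_p(R))/h_p(R')$.

**Proof:** This is trivial if $R'$ is empty. Otherwise, from any state, wait until $R$ is reached. If it is reached at $v$, wait $t$ more steps. This gives $h_p(R')\le h_p(R)+t+(1-q)h_p(R')$. ∎

The next lemma starts from the type argument of [14, Lemma A.1].

**Lemma A.3:** Let $y$ have length at most $n$. There are $p^\circ\in\Theta$ and a family of state paths along $y$, with a common initial state, whose total $p^\circ$-weight is at least $n^{-d-1}\tau(y)$. Moreover, if $S\ne I_j$ and $h=h_{p^\circ}(I_j\setminus S)\ge K$, then each path of the family stays in $S$ for at least $h/(8j^4)$ consecutive times.

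**Proof:** Take a transition function and initial state attaining $\tau(y)$. Group the paths by their counts $N_{uav}$ of transitions from $u$ to $v$ emitting $a$. Some group has weight at least $(n+1)^{-d}\tau(y)$. This group is our family. Its paths have a common terminal state.

Add one to every count, and one more to some transition from the terminal state to the initial state. Call the new counts $\tilde N_{uav}$. Let $\tilde N_{uv}$, $\tilde N_u$, and $\tilde N$ be their successive sums over $a$, $v$, and $u$. Put
$$p^\circ(v,a|u)=\tilde N_{uav}/\tilde N_u.$$
Then $p^\circ\in\Theta$. The unmodified empirical frequencies maximize the weight of each path of the family, and $p^\circ$ loses a factor of at most $e^{j(j|A|+1)}$. This proves the first assertion.

The new counts are balanced at each state, so the stationary distribution is $\tilde N_u/\tilde N$. The mean time between transitions from $u$ to $u'$ is $\tilde N/\tilde N_{uu'}$, and this bounds the commute time between $u$ and $u'$. Commute times satisfy the triangle inequality. The commute time between $v$ and $v'$ is $\tilde N/(\tilde N_vq')$, where $q'$ is the probability of reaching $v'$ from $v$ before returning to $v$ [2, ch. 2].

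For $v\in S$, let $q_v$ be the probability of leaving $S$ from $v$ before returning to $v$. The mean number of visits to $v$ before leaving $S$ is at most $1/q_v$. So some $v\in S$ has $q_v\le j/h$.

Put $\theta=2j^2\tilde N_v/h$. Let $S_0$ be the set of states reachable from $v$ through pairs with $\tilde N_{uu'}\ge\theta$. If $S_0\not\subset S$, the commute time bounds give $q_v\ge\theta/(j\tilde N_v)=2j/h$, a contradiction. Hence $S_0\subset S$.

Every pair leaving $S_0$ has count at least one and less than $\theta$. Thus $\theta>1$ and $\tilde N_v>K/(2j^2)$, so each path visits $v$ at least $\tilde N_v/2$ times. Each path has at most $1+j^2\theta\le2j^2\theta$ sojourns in $S_0$. One of them has length at least $\tilde N_v/(4j^2\theta)=h/(8j^4)$. ∎

**Implementation:** Each cell is described by $O(1)$ polynomial conditions of bounded degree. Finding nodes, and testing whether a grid cube has a nonempty preimage, are first-order problems over the reals of bounded size. Since the tree has bounded depth, all algebraic numbers that occur have bounded degree and polylogarithmic descriptions. These problems are therefore solved exactly in polylogarithmic time [4]. Children are listed by repeatedly halving the grid and discarding empty preimages. Fact 2 bounds the number retained at each stage.

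Matrices $p(w)$ involve only sums and products of nonnegative numbers. Floating-point arithmetic with $O(\log n)$ bits computes them with relative error at most $n^{-40}$. The matrices of all sliding windows are obtained with a linear number of multiplications, from prefix and suffix products in consecutive intervals of length $T$.

Encoder and decoder use identical routines, and $E_V$ and the labels are defined from the computed values. This changes only constant factors in the estimates that involve them. All conditional probabilities used in arithmetic coding are at least $1/(2n)$, so registers of $O(\log n)$ bits change each codeword length by $O(1)$. The same precision suffices for the simulations and for computing $Q$.
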